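\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\join}{\curlyvee}
\newcommand{\meet}{\curlywedge}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\sd}{\le^{sd}}

\title{\bf Perfect Equilibria and Fixed Points\\ on Pseudo Lattices: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che, Kim, and Kojima study pseudo supermodular games whose action sets are compact ordered metric spaces with largest and smallest elements. They prove that the perfect equilibria form a nonempty compact set, that its maximal and minimal elements exist and are pure, and that it rises in the weak-set order with a parameter in which payoffs have increasing differences. We give a short, self-contained proof under the same assumptions. It identifies the largest best response as the largest action with no profitable downward deviation, and it uses a single monotone map on pure action profiles. The underlying order lemma also gives a short proof of their Tarski--Zhou theorem for complete pseudo lattices.
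\end{abstract}

\section{Introduction}

In games with strategic complementarities, stronger incentives lead to higher equilibria. The classical versions of this principle assume that actions form a lattice \citep{MR90,MS94}. Mixed strategies generally do not, and this is an obstacle for refinements defined through trembles.

\citet{CKK}, henceforth CKK, overcome the obstacle by developing the theory on \textbf{pseudo lattices}. Their paper culminates in its Theorem~8, on the existence, structure, and comparative statics of \textbf{perfect equilibria}. The proof has several layers. Best responses are obtained by a nested induction on sequences, followed by an argument with maximal chains. A fixed-point theorem for correspondences is proved by transfinite induction and supplemented with comparison theorems. The mixed strategies of each perturbed game are then shown to form a complete pseudo lattice, so that these theorems apply to them.

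This paper proves the same theorem, at full strength, without those layers. Two observations take their place.

The first concerns individual choice. Call an action a \textbf{record} if no lower action pays more. Under CKK's assumptions, the largest record exists and is the largest maximizer (Proposition~\ref{prop:record}). The proof takes one paragraph. Monotonicity of the largest best response follows at once, because a record remains a record when the incentive to go up becomes stronger.

The second concerns equilibrium. Take any mixed equilibrium of a perturbed game, and move all the probability that is not committed to trembles onto the players' largest best responses. This raises every strategy, so it can only raise those best responses. We thus obtain a pure profile $c$ with $c\le g(c)$, where $g$ is a nondecreasing map on pure profiles. Any fixed point of $g$ above $c$ yields an equilibrium dominating the original one (Proposition~\ref{prop:constrained}). Letting the trembles vanish gives the main theorem (Theorem~\ref{thm:perfect}).

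CKK's fixed-point theorem is not needed on this route. Since it is their other principal result, we also give it a short proof (Theorem~\ref{thm:fp}). Our outside tools are Zorn's lemma, Fubini's theorem, Fatou's lemma, and textbook facts about weak convergence.

\paragraph{Related Literature.}
Both theorems and the pseudo lattice framework are due to CKK, whose proof of Theorem~\ref{thm:perfect} is the only earlier one we know. We keep their plan of bounding perturbed equilibria by ``constrained-pure'' ones and passing to the limit. Perfection was introduced by \citet{Selten} and extended to infinite games by \citet{SS}. \citet{CM} obtain pure perfect equilibria in supermodular games satisfying sequential better-reply security. The device of treating a perturbed game as a game on the original action sets comes from that line of work.

For lattices, the existence of maximizers under order semicontinuity goes back to \citet{MR90} and \citet{MS94}. \citet[Theorem~5.4]{YuA} proves it by applying a selection theorem of \citet{Kuk} to upper level sets. On finite Boolean lattices, \citet[Lemma~3.1]{FM} observe, in the language of minimization, that a record lies below some optimum. Here records serve to prove that an optimum exists, with neither a lattice nor a selection theorem.

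Lemma~\ref{lem:AB} is classical \citep{AB}. Theorem~\ref{thm:fp} descends from \citet{Tarski}, \citet{Mark}, and \citet{Zhou}; \citet{Ech} gives short proofs for lattices. Our argument has the same outline as that of \citet[Theorem~6.2]{YuB}, who treats correspondences on chain complete posets under an interpolation hypothesis. Lemma~\ref{lem:absorb}, which supplies the interpolation here, is a variant of Lemma~4.1 of that paper, where the approach is credited to Veinott and the proof is by transfinite induction.

Section~\ref{sec:prel} sets up the order theory. Sections~\ref{sec:choice}, \ref{sec:fp}, and~\ref{sec:perfect} treat individual choices, fixed points, and perfect equilibria, and Section~\ref{sec:concl} concludes. Three proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{The structure of the domain}

Let $X$ be a nonempty partially ordered set. Write $U_R$ and $L_R$ for the sets of upper and lower bounds of $R\subset X$, and $U_x$, $L_x$ when $R=\{x\}$. The \textbf{pseudo join} $x\join y$ is the set of minimal upper bounds of $\{x,y\}$, and the \textbf{pseudo meet} $x\meet y$ is the set of its maximal lower bounds. We call $X$ \emph{chain complete} if each nonempty chain has a supremum and an infimum. It is a \textbf{complete pseudo lattice} if, in addition, each subset has a minimal upper bound and a maximal lower bound.

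Let $X$ be chain complete. A subset is \textbf{chain closed} if it contains the supremum and infimum in $X$ of each of its nonempty chains. The sets $U_R$ and $L_R$ are chain closed, as is any intersection of chain closed sets. By Zorn's lemma, each point of a chain closed set lies below a maximal element and above a minimal element of that set. In particular,
\begin{equation}\label{eq:Z}
\text{below every upper bound of $R$ there is a minimal upper bound of $R$,}
\end{equation}
and likewise for lower bounds. Hence \emph{a chain complete set with largest and smallest elements is a complete pseudo lattice}. The converse follows by considering the bounds of $X$ itself.

The next lemma is the main order-theoretic step of the paper.

\begin{lemma}\label{lem:absorb}
Let $X$ be a complete pseudo lattice, let $A\subset X$ be chain closed, and let $R\subset X$ satisfy $r\join a\subset A$ for all $r\in R$ and $a\in A$. If $b\in U_R$ lies above some point of $A$, then there is $z\in A\cap U_R$ with $z\le b$.
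\end{lemma}

\begin{proof}
Let $z$ be maximal in $A\cap L_b$. Given $r\in R$, use \eqref{eq:Z} to choose $w\in r\join z$ with $w\le b$. Then $w\in A\cap L_b$ and $w\ge z$, so $z=w\ge r$.
\end{proof}

A \textbf{compact domain} is a compact metrizable space with a partial order that has a closed graph, a largest element, and a smallest element. These are the action sets in CKK's theorem on perfect equilibria. We record a standard fact about them.

\begin{lemma}\label{lem:compact}
In a compact domain, each nonempty chain $C$ has a supremum, which lies in the closure of $C$ and is the supremum of a nondecreasing sequence in $C$. The corresponding statement holds for infima. Thus a compact domain is a complete pseudo lattice, and its closed subsets are chain closed.
\end{lemma}

\subsection{Set orders}

The \textbf{pseudo strong-set order} $A'\ge_{pss}A$ requires $a\join a'\subset A'$ and $a\meet a'\subset A$ for all $a\in A$ and $a'\in A'$. The \textbf{weak-set order} $A'\ge_{ws}A$ requires each point of $A$ to lie below a point of $A'$, and each point of $A'$ to lie above a point of $A$. By the \emph{dual} of a statement we mean the one obtained by reversing all orders.

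\section{Individual Choices}\label{sec:choice}

\subsection{The largest maximizer}

Let $X$ be a complete pseudo lattice. A function $f:X\to\mathbb R$ is \textbf{pseudo supermodular} if $f(x)+f(y)\le f(m)+f(w)$ for all $x,y\in X$, $m\in x\meet y$, and $w\in x\join y$. For all such points it then satisfies
\begin{equation}\label{eq:Q}
f(x)\ge f(m)\ \Longrightarrow\ f(w)\ge f(y). \tag{Q}
\end{equation}
It is \textbf{order upper semicontinuous} if, for each nonempty chain $C$, the upper limit of $f$ along $C$ is at most $f(\sup C)$ when $C$ is directed upward, and at most $f(\inf C)$ when $C$ is directed downward. Its upper level sets $\{f\ge\alpha\}$ are then chain closed.

A point $r$ is a \textbf{record} of $f$ if $f(r)\ge f(x)$ for all $x\le r$.

\begin{proposition}\label{prop:record}
Let $X$ be a complete pseudo lattice, and let $f:X\to\mathbb R$ satisfy \eqref{eq:Q} and have chain closed upper level sets. Then $f$ has a largest record, and this point is its largest maximizer.
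\end{proposition}

\begin{proof}
Let $R$ be the set of records and $b$ a minimal upper bound of $R$. Fix $y\in X$ and put $A=\{f\ge f(y)\}$. A minimal element of $A$ is a record, so $b$ lies above a point of $A$. If $r\in R$ and $a\in A$, then $f(r)\ge f(m)$ for $m\in r\meet a$, so $r\join a\subset A$ by \eqref{eq:Q}. Lemma~\ref{lem:absorb} gives $z\in A\cap U_R$ with $z\le b$, and $z=b$ by minimality. Hence $f(b)\ge f(y)$, and $b$ is a maximizer. Every maximizer is a record and every record lies below $b$, which proves both claims.
\end{proof}

CKK's Theorem~4(ii) on the structure of the maximizer set also follows. Take $A=\arg\max f$ and any nonempty $R\subset A$ in Lemma~\ref{lem:absorb}: every minimal upper bound of $R$ is then a maximizer. Their pseudo quasi-supermodularity consists of \eqref{eq:Q} and its dual, so under that assumption the same is true of maximal lower bounds.

\subsection{Decision under uncertainty}

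On a compact domain, Proposition~\ref{prop:record} applies to expected payoffs.

\begin{lemma}\label{lem:expect}
Let $X$ be a compact domain and $(\Theta,\eta)$ a probability space. Let $u:X\times\Theta\to\mathbb R$ be bounded, measurable in $\theta$, and pseudo supermodular and order upper semicontinuous in $x$. Then $f(x)=\int u(x,\theta)\,d\eta$ satisfies the hypotheses of Proposition~\ref{prop:record}.
\end{lemma}

\begin{proof}
Integration preserves pseudo supermodularity, so \eqref{eq:Q} holds. Let $x$ be the supremum or infimum of a nonempty chain in $\{f\ge\alpha\}$, and let $(x_n)$ be the monotone sequence from Lemma~\ref{lem:compact}. By semicontinuity and Fatou's lemma,
\[
f(x)\ge\int\limsup_n u(x_n,\theta)\,d\eta\ge\limsup_n f(x_n)\ge\alpha.\qedhere
\]
\end{proof}

\section{Fixed Points}\label{sec:fp}

The only fixed-point fact needed for perfect equilibria is the following.

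\begin{lemma}\label{lem:AB}
Let $g$ be a nondecreasing self-map of a chain complete set, and let $E=\{x:x\le g(x)\}$. Then $E$ contains the supremum of each of its nonempty chains, and each point of $E$ lies below a fixed point of $g$.
\end{lemma}

\begin{proof}
If $x$ is the supremum of a chain $C\subset E$, then $c\le g(c)\le g(x)$ for all $c\in C$, so $x\in E$. By Zorn's lemma, each point of $E$ lies below a maximal element $y$ of $E$. Since $y\le g(y)\in E$, we have $y=g(y)$.
\end{proof}

Together with Lemma~\ref{lem:absorb}, it also yields CKK's Theorems~5 and~6.

\begin{theorem}\label{thm:fp}
Let $X$ be a complete pseudo lattice. Let $F:X\rightrightarrows X$ have nonempty chain closed values and satisfy $F(x')\ge_{pss}F(x)$ whenever $x'\ge x$. Write $\operatorname{Fix}F=\{x:x\in F(x)\}$.
\begin{description}
\item[(i)] $\operatorname{Fix}F$ is a nonempty complete pseudo lattice. In particular, it has largest and smallest elements.
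\item[(ii)] If $F'$ satisfies the same hypotheses and $F'(x)\ge_{ws}F(x)$ for all $x$, then $\operatorname{Fix}F'\ge_{ws}\operatorname{Fix}F$.
\end{description}
\end{theorem}

CKK require each value to be a complete pseudo sublattice, and so to contain all minimal upper bounds and maximal lower bounds of its nonempty subsets. Such a value is chain closed, so their hypotheses imply ours. The proof uses Lemma~\ref{lem:absorb} twice: once to find the largest element of $F(x)$, and once to find an element of $F(x)$ between $x$ and a set of fixed points above $x$.

\section{Perfect Equilibria}\label{sec:perfect}

Let $I$ be a finite set of players, let each action set $S_i$ be a compact domain, and give $S=\prod_iS_i$ the product order. Payoffs $u_i(\cdot,t):S\to\mathbb R$ are Borel measurable and depend on a parameter $t$ in a partially ordered set.\footnote{Finiteness of $I$ and measurability are implicit in CKK, who take maxima over players and integrate payoffs.} A function $v$ has \emph{increasing differences} in $(x,\theta)$ if $v(x',\theta)-v(x,\theta)$ is nondecreasing in $\theta$ whenever $x'\ge x$. The game $\Gamma(t)=(I,S,u(\cdot,t))$ is \textbf{pseudo supermodular} if each $u_i(\cdot,t)$
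\begin{description}
\item[(P1)] is bounded, and is order upper semicontinuous in $s_i$;
\item[(P2)] is pseudo supermodular in $s_i$ and has increasing differences in $(s_i,s_{-i})$.
\end{description}

Let $\Sigma=\prod_i\Delta(S_i)$ be the set of mixed profiles. It is compact and metrizable in the weak topology. Write $\sigma\sd\sigma'$ if $\int h\,d\sigma_i\le\int h\,d\sigma_i'$ for each $i$ and each bounded nondecreasing Borel function $h$ on $S_i$. Mixed profiles are always compared in this order. A profile is \emph{pure} if it equals $\delta_a=(\delta_{a_i})_i$ for some $a\in S$.

A \emph{tremble} is a profile $\mu=(\mu_i)_i$ of nonnegative Borel measures on the sets $S_i$ with $\|\mu\|:=\max_i\mu_i(S_i)\le1$. It has \emph{full support} if each $\mu_i$ is positive on all nonempty open sets. In the constrained game $\mG^\mu(t)$, player $i$ maximizes expected payoff over those $\sigma_i\in\Delta(S_i)$ for which $\sigma_i-\mu_i$ is a nonnegative measure. A \textbf{perfect equilibrium} of $\Gamma(t)$ is a weak limit of Nash equilibria $\sigma^n$ of games $\mG^{\mu^n}(t)$, where the $\mu^n$ have full support and $\|\mu^n\|\to0$.

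For $a\in S$, the \textbf{constrained-pure} profile $a^\mu$ is given by
\[
a^\mu_i=\mu_i+\bigl(1-\mu_i(S_i)\bigr)\delta_{a_i}.
\]
To treat existence, bounds, and comparative statics together, we consider pairs $(t,t')$ such that
\begin{equation}\label{eq:T}
\text{either $t'=t$, or $t'>t$ and each $u_i$ has increasing differences in $(s_i,t)$.}\tag{T}
\end{equation}

\begin{proposition}\label{prop:constrained}
Let $\Gamma(t)$ and $\Gamma(t')$ be pseudo supermodular games satisfying \eqref{eq:T}, and let $\mu$ be a tremble. Then $\mG^\mu(t')$ has a constrained-pure Nash equilibrium, and each Nash equilibrium of $\mG^\mu(t)$ lies below one of these.
\end{proposition}

\begin{proof}
Let $f_i(x;\sigma,t)=\int u_i(x,s_{-i},t)\,d\sigma_{-i}$. By Lemma~\ref{lem:expect} and Proposition~\ref{prop:record}, this function of $x$ has a largest maximizer $b_i(\sigma,t)$, which is also its largest record. The same holds at $t'$. At either parameter and for $x'\ge x$, the gain from $x$ to $x'$ is the integral of a bounded nondecreasing function of $s_{-i}$. By Fubini's theorem, it does not fall as the strategies $\sigma_j$ are raised one at a time. By \eqref{eq:T}, it does not fall when $t$ is replaced by $t'$. Records therefore remain records under these changes, and $b=(b_i)_i$ satisfies
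\begin{equation}\label{eq:mono}
b(\sigma,t)\le b(\sigma,t')\le b(\sigma',t')\qquad\text{whenever }\sigma\sd\sigma'.
\end{equation}

In a constrained game, player $i$ allocates the mass $1-\mu_i(S_i)$ freely. A feasible $\sigma_i$ is thus a best response exactly when $\sigma_i-\mu_i$ is concentrated on the maximizers of $f_i$. Define
\[
g:S\to S,\qquad g(a)=b(a^\mu,t').
\]
This map is nondecreasing by \eqref{eq:mono}, and $a^\mu$ is a Nash equilibrium of $\mG^\mu(t')$ whenever $g(a)=a$. Lemma~\ref{lem:AB}, applied to the smallest element of $S$, gives the first claim.

Now let $\sigma$ be a Nash equilibrium of $\mG^\mu(t)$, and put $c=b(\sigma,t)$. Each $\sigma_i-\mu_i$ is concentrated on $L_{c_i}$, so $\sigma\sd c^\mu$. By \eqref{eq:mono}, $c\le g(c)$. Lemma~\ref{lem:AB} gives a fixed point $a\ge c$, and $\sigma\sd c^\mu\sd a^\mu$.
\end{proof}

We can now state the main theorem, which is CKK's Theorem~8.

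\begin{theorem}\label{thm:perfect}
Let $\Gamma(t)$ be a family of pseudo supermodular games on compact domains, as above.
\begin{description}
\item[(i)] Each $\Gamma(t)$ has a pure perfect equilibrium.
\item[(ii)] The set $\mathcal P(t)$ of its perfect equilibria is compact. It has maximal and minimal elements, and all of these are pure.
\item[(iii)] If each $u_i$ has increasing differences in $(s_i,t)$, then $\mathcal P(t')\ge_{ws}\mathcal P(t)$ whenever $t'>t$.
\end{description}
\end{theorem}

The proof lets the trembles in Proposition~\ref{prop:constrained} vanish. Constrained-pure profiles accumulate only at pure ones, which gives (i). In the limit, each perfect equilibrium at $t$ lies below a pure one at $t'$. The case $t'>t$ leads to (iii), and the case $t'=t$ to the order statements in (ii).

\section{Concluding Remarks}\label{sec:concl}

The proof of Theorem~\ref{thm:perfect} takes suprema and fixed points only among pure actions and pure profiles. Stochastic dominance serves to compare strategies, and no completeness property of that order is required.

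CKK's results on extremal mixed equilibria follow along the same lines. With $t'=t$, the map $g$ has a largest fixed point $\bar a$ by Theorem~\ref{thm:fp}, and the proof of Proposition~\ref{prop:constrained} shows that $\bar a^\mu$ is the largest Nash equilibrium of $\mG^\mu(t)$. This fact, Proposition~\ref{prop:constrained}, and their duals give CKK's Proposition~4 and, at $\mu=0$, their Theorem~7.

\appendix

\section{Proof for Section~\ref{sec:prel}}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $\overline C$ be the closure of $C$. The sets $\overline C\cap U_c$, for $c\in C$, are nonempty, compact, and nested, so they share a point $x$. If $y$ is an upper bound of $C$, the closed set $L_y$ contains $\overline C$, so $x\le y$. Thus $x=\sup C$. Choose $c_n\in C$ with $c_n\to x$, and put $x_n=\max\{c_1,\dots,c_n\}$. An upper bound of $(x_n)$ bounds $(c_n)$ and hence $x$, so $x=\sup_nx_n$. Infima are dual.
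\end{proof}

\section{Proof for Section~\ref{sec:fp}}

\begin{proof}[Proof of Theorem~\ref{thm:fp}]
Apply Lemma~\ref{lem:absorb} with $A=F(x)$, $R=\bigcup_{y\le x}F(y)$, and $b=\max X$. It shows that $F(x)$ has a largest element $g(x)$ and that $g$ is nondecreasing. The set $E=\{x:x\le g(x)\}$ contains $\operatorname{Fix}F$.

For (i), let $C$ be a chain in $\operatorname{Fix}F$, possibly empty. Let $c$ be its supremum in $X$, with $c=\min X$ if $C$ is empty, and let $P=U_c\cap\operatorname{Fix}F$. By Lemma~\ref{lem:AB}, the set $E\cap L_P$ contains $c$ and the supremum of each of its nonempty chains. It therefore has a maximal element $x\ge c$.

For $p\in P$ and $a\in F(x)$ we have $p\meet a\subset F(x)$, because $p\in F(p)$ and $p\ge x$. Moreover, $x\in L_P$ lies below $g(x)\in F(x)$. The dual of Lemma~\ref{lem:absorb} gives $z\in F(x)\cap L_P$ with $z\ge x$. Since $z\le g(x)\le g(z)$, we have $z\in E\cap L_P$, so $z=x$. Hence $x$ is a fixed point, and it is the smallest element of $P$.

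Thus each chain has a supremum in $\operatorname{Fix}F$, and the empty chain gives a smallest fixed point. Dually, each chain has an infimum in $\operatorname{Fix}F$, and there is a largest fixed point. So $\operatorname{Fix}F$ is a complete pseudo lattice.

For (ii), let $g'(x)=\max F'(x)$. If $x\in F(x)$, then $x\le g'(x)$. By Lemma~\ref{lem:AB}, $x$ lies below a fixed point of $g'$, which is a fixed point of $F'$. The other half is dual.
\end{proof}

\section{Proof for Section~\ref{sec:perfect}}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
Suppose that $\|\mu^n\|\to0$ and $a^n\in S$. Along a subsequence, $a^n$ converges to some $a\in S$. Then $(a^n)^{\mu^n}\to\delta_a$ weakly, because the $i$th component puts mass at least $1-\|\mu^n\|$ on $a_i^n$.

For (i), let $\lambda_i$ be a probability measure with an atom at each point of a countable dense subset of $S_i$, and take $\mu_i^n=\lambda_i/n$. Proposition~\ref{prop:constrained} gives constrained-pure equilibria of the games $\mG^{\mu^n}(t)$. A subsequence converges to a pure perfect equilibrium.

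Next we show that, under \eqref{eq:T},
\begin{equation}\label{eq:dom}
\text{each $\sigma\in\mathcal P(t)$ satisfies $\sigma\sd\delta_a$ for some $\delta_a\in\mathcal P(t')$.}
\end{equation}
Let $\sigma^n\to\sigma$ and $\mu^n$ be as in the definition of perfection. Proposition~\ref{prop:constrained} gives equilibria $(a^n)^{\mu^n}$ of $\mG^{\mu^n}(t')$ above $\sigma^n$. Testing against the indicator of $S_i\setminus L_{a_i^n}$ shows that $\sigma_i^n(L_{a_i^n})\ge1-\|\mu^n\|$. Pass to a subsequence with $a^n\to a$, so that $\delta_a\in\mathcal P(t')$. The products $\sigma_i^n\otimes\delta_{a_i^n}$ converge weakly to $\sigma_i\otimes\delta_{a_i}$. The portmanteau theorem, applied to the closed set $\{(x,y):x\le y\}$, gives
\[
\sigma_i(L_{a_i})\ge\limsup_n\sigma_i^n(L_{a_i^n})=1.
\]
This proves \eqref{eq:dom}.

Reversing the orders on all actions and on the parameter preserves the hypotheses and the sets of perfect equilibria. So each element of $\mathcal P(t')$ also lies above a pure element of $\mathcal P(t)$. Together with \eqref{eq:dom}, this proves (iii).

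For (ii), let $N_k$ be the set of all Nash equilibria of games $\mG^\mu(t)$ with $\mu$ of full support and $\|\mu\|<1/k$. Since $\Sigma$ is metrizable, $\mathcal P(t)=\bigcap_k\overline{N_k}$, which is compact. By \eqref{eq:dom} with $t'=t$, each maximal element of $\mathcal P(t)$ is pure.

To find one, note that $\{a\in S:\delta_a\in\mathcal P(t)\}$ is nonempty and closed. By Lemma~\ref{lem:compact} it is chain closed, so it has a maximal element $a$. Suppose that $\delta_a\sd\sigma\in\mathcal P(t)$. By \eqref{eq:dom}, $\sigma\sd\delta_{a'}$ for some $\delta_{a'}\in\mathcal P(t)$. Each $\sigma_i$ is then concentrated on $U_{a_i}\cap L_{a_i'}$, so $a\le a'$. Maximality gives $a'=a$, and hence $\sigma=\delta_a$. Thus $\delta_a$ is maximal in $\mathcal P(t)$. The statements about minimal elements are dual.
\end{proof}

\end{document}
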